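\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{On Strong Equilibria and Coalitional Convergence in\\ Large Network Creation Games with Edge Price below $n/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coalitions in the network creation game of Fabrikant et al., where each of $n$ players buys edges at price $\alpha$ and also pays the sum of her distances to the others. Janus and de Keijzer (2017) characterized the strong equilibria for $\alpha<2$. They asked which strong equilibria exist at higher prices, and whether coalitional improvements can reach one from every strategy profile.

We answer both questions for all sufficiently large $n$ and all $\alpha\in[2,n/2)$. In this range, from every strategy profile some sequence of profitable coalitional deviations leads to a star. Hence the game is coalitionally weakly acyclic, its strong equilibria are exactly the stars, and its strong price of anarchy is $1$.

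For the last two statements the threshold $n/2$ is optimal up to an additive $3/2$: a non-star strong equilibrium exists whenever $n\ge4$ and $\alpha\ge\lceil n/2\rceil+1$.
\end{abstract}

\section{Introduction}
Many large networks are built by independent parties who pursue their own interests. Two basic questions about such networks are which of them are stable, and whether the parties can get to a stable one.

The standard model is the network creation game of \cite{fabrikant}. Its $n$ players are the vertices of a graph. A player may buy edges to other players for $\alpha$ each, and she wants to minimize her expenses plus the sum of her distances. For $\alpha\ge2$ a star is socially optimal, but the Nash equilibria are very diverse. They include graphs derived from affine planes \cite{albers}, and for suitable $\alpha=o(n)$ their cost can exceed the optimum by an unbounded factor \cite{alimi}.

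A \emph{strong equilibrium} must also withstand joint deviations. Andelman, Feldman and Mansour \cite{andelman} proved that it costs at most twice the optimum. Janus and de Keijzer \cite{jdk} characterized the strong equilibria for $\alpha<2$, proved that every star is one for $\alpha\ge2$, and found others for $\alpha\ge2n$. Their main question on dynamics is whether the game is \emph{coalitionally weakly acyclic}, that is, whether a strong equilibrium can be reached from every profile by profitable coalitional deviations. For $2\le\alpha<n/2$ they proved that one can be reached from every tree, and they left arbitrary starting profiles open.

\subsection{Our Contributions}
We settle this range of prices for large games.

\begin{theorem}\label{main}
There is an absolute constant $n_0$ such that, if $n\ge n_0$ and $2\le\alpha<n/2$, then from every strategy profile there is a finite coalitional improvement path that ends in a star.
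\end{theorem}

Under these assumptions, therefore, coalitions can break every Nash equilibrium except the stars, and can always move on to a social optimum. We also show that non-star strong equilibria exist for all $n\ge4$ and $\alpha\ge\lceil n/2\rceil+1$. This answers the question of \cite{jdk} whether they exist at some price in $(2,2n)$. Table~\ref{tab} summarizes the results. Our proof gives no explicit value of $n_0$, and coalitional weak acyclicity remains open for $\alpha\ge n/2$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & $2\le\alpha<n/2$, $n\ge n_0$ & $\alpha\ge\lceil n/2\rceil+1$, $n\ge4$\\ \hline
strong equilibria & exactly the stars (Theorem~\ref{char}) & not only stars (Theorem~\ref{double})\\ \hline
strong price of anarchy & $1$ (Corollary~\ref{spoa}) & more than $1$ (Corollary~\ref{spoa})\\ \hline
c-weak acyclicity & holds (Theorem~\ref{char}) & open\\ \hline
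\end{tabular}
\caption{Overview of the results.}\label{tab}
\end{table}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:str} and~\ref{sec:poa} treat the structure and the cost of strong equilibria. Section~\ref{sec:dyn} proves Theorem~\ref{main}, independently of those two sections. Section~\ref{sec:dis} lists open questions.

\section{Related Literature}\label{sec:rel}
The closest works are \cite{andelman,jdk}. For Nash equilibria, the price of anarchy is constant when $\alpha\le n^{1-\varepsilon}$ \cite{demaine} and tends to $1$ for fixed non-integral $\alpha>2$ \cite{graham}, but it is unbounded in general \cite{alimi}. All Nash equilibria are trees for $\alpha>2n$ \cite{dippel}, while \cite{mmm} gives one with cycles at $\alpha=n-3$. The latter paper also studies coalitions of two. Unilateral dynamics are investigated in \cite{kawald}, and coalitions in the bilateral game in \cite{friedrich}.

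We use several known ideas. Replacing one's edges outside a shortest-path tree by an edge to its root goes back to \cite{albers}. Copying the neighborhood of another player is also a familiar deviation; see e.g.\ \cite{alimi}. Coalitions that attach to a common center appear in \cite{andelman}. From \cite{jdk} we take the free-riding function and the treatment of trees, and our Lemma~\ref{peel} is an analogue of their Lemma~1 for higher prices. One of the last configurations we must exclude has the shape of the equilibrium of \cite{mmm}.

\section{Preliminaries}\label{sec:pre}
Each player $v\in V=[n]$ chooses a set $s_v\subseteq V\setminus\{v\}$. If $w\in s_v$, then $v$ \emph{owns} the edge $vw$, and $w$ is its \emph{head}. The owned edges form an undirected graph $G$ with $m$ edges and distance function $d$. The cost of $v$ is $c_v=\alpha|s_v|+\sum_w d(v,w)$, which is infinite if $G$ is disconnected. The social cost is $\sum_vc_v$. A profile is \emph{rational} if no edge has two owners. A \emph{star} is a rational profile whose graph is a star.

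Put $a=\alpha-1$ and
\[
b_v=|s_v|,\qquad f_v=\deg(v)-b_v,\qquad x_v=\sum_w(d(v,w)-2)^+ .
\]
In a rational profile, $f_v$ counts the edges with head $v$. We have
\[
c_v=2n-2+e_v,\qquad\text{where}\quad e_v=ab_v-f_v+x_v ,
\]
so costs can be compared through $e_v$.

\paragraph{Coalitional improvement dynamics.}
A change of strategies by a nonempty set of players is \emph{profitable} if it strictly decreases the cost of each player who changes. A \emph{strong equilibrium} admits no profitable deviation. The \emph{strong price of anarchy} is the largest ratio of the social cost of a strong equilibrium to the minimum social cost. A \emph{coalitional improvement path} is a sequence of profitable deviations, and its profiles are \emph{reachable} from the first one. The game is \emph{c-weakly acyclic} if a strong equilibrium is reachable from every profile.

\paragraph{Graph theory notions.}
Let the profile be rational and connected. We write $N(v)$ and $N[v]$ for open and closed neighborhoods. A \emph{leaf} is a vertex of degree one. A set $Y$ \emph{dominates} the vertices of $N[Y]=\bigcup_{y\in Y}N[y]$. For $Y\neq\emptyset$ and $y\in V$ let
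\[
t(Y)=\sum_w(d(w,Y)-1)^+,\qquad t(y)=t(\{y\}),\qquad q(y)=n-1-\deg(y).
\]
Then $t(y)=q(y)+x_y$. If $Y\subseteq N[v]$, then $x_v\le t(Y)$. If $v$ is a leaf adjacent to $y$, then $x_v=t(y)$.

A \emph{$Y$-forest} assigns to each $w\notin Y$ a \emph{parent}, which is a neighbor closer to $Y$. Given such a forest, $\beta_v$ is the number of edges that $v$ owns to vertices other than her children. Such an edge is \emph{spare} if its head is not in $Y$. A player \emph{connects to $Y$} if she drops her spare edges and buys edges to all of $Y\setminus N[v]$. If any set of players does so, then no distance to $Y$ increases, because a vertex that loses its parent edge becomes adjacent to $Y$. Each of these players ends with $x_v\le t(Y)$.

The \emph{orientation} of $G$ given by a forest directs forest edges from child to parent, and all other edges from owner to head. The out-degree of $v$ is at most $\beta_v+1$. For an orientation, let $p(v)$ be the sum of the degrees of the in-neighbors of $v$. Their closed neighborhoods contain at most $2p(v)$ vertices in total. If all out-degrees are at most $k$, then
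\begin{equation}\label{walks}
\sum_v p(v)\le 2km .
\end{equation}

The \emph{shadow} of $v$ with respect to a set $H$ is $N[N(v)\setminus H]$, and $\sigma_H(v)$ is its size. Every vertex within distance two of $v$ lies in the shadow or is dominated by $N(v)\cap H$. Enlarging $H$ can only shrink shadows.

\begin{lemma}\label{shadow}
Let a graph with $m$ edges be oriented with out-degrees at most $k$. Let $\theta\ge1$, and let $H$ be the set of vertices of degree more than $\theta$. Then $|H|\le2m/\theta$, and $\sigma_H(v)\le(2k+2)\theta$ for all but at most $2km/\theta$ vertices $v$.
\end{lemma}
\begin{proof}
The out-neighbors of $v$ outside $H$ contribute at most $k(\theta+1)$ vertices to the shadow, and the in-neighbors at most $2p(v)$. By \eqref{walks}, at most $2km/\theta$ vertices have $p(v)>\theta$.
\end{proof}

\section{The Structure of Strong Equilibria}\label{sec:str}

\begin{theorem}\label{char}
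Let $n\ge n_0$ and $2\le\alpha<n/2$. A profile is a strong equilibrium if and only if it is a star, and the game is c-weakly acyclic.
\end{theorem}
\begin{proof}
For $\alpha\ge2$ every star is a strong equilibrium \cite[Theorem~2]{jdk}. No other profile is reachable from a strong equilibrium. Both claims now follow from Theorem~\ref{main}.
\end{proof}

In the \emph{double star}, a player $r$ owns an edge to a player $y$. The other $n-2$ players are leaves that own no edges, and they are divided as evenly as possible between $r$ and $y$.

\begin{theorem}\label{double}
For $n\ge4$ and $\alpha\ge\lceil n/2\rceil+1$, the double star is a strong equilibrium.
\end{theorem}
\begin{proof}
Each of $r,y$ has at most $\ell=\lceil n/2\rceil-1\le a-1$ leaves. Consider a profitable deviation, and mark new values by primes. Removing newly bought duplicate edges only lowers costs, so we may assume that the result is rational.

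Neither $r$ nor $y$ can save more than $\ell<\alpha$ in distance, so neither increases her number of edges. A leaf $v$ has $e_v\le\ell-1\le a-2$. If she deviates, then $b'_v\ge1$ and $f'_v>a(b'_v-1)+2$, so $f'_v-b'_v\ge2$. Otherwise $f'_v-b'_v\ge1$ by connectivity. The sum of $f'_v-b'_v$ over the $n-2$ former leaves is at most $b'_r+b'_y\le n-1$, so at most one of them deviates. She would need $f'_v\ge3$, but only two other players own edges. Hence no leaf deviates.

By connectivity, $r$ and $y$ keep their numbers of edges. As $x_r=x_y=0$, a deviating player must increase her value of $f$. This is impossible for $y$, who already has the edge from $r$. So $y$ does not deviate, and then it is impossible for $r$ too.
\end{proof}

\section{The Strong Price of Anarchy}\label{sec:poa}
The strong price of anarchy jumps at $\alpha\approx n/2$.

\begin{corollary}\label{spoa}
The strong price of anarchy is $1$ for $n\ge n_0$ and $2\le\alpha<n/2$. It exceeds $1$ for $n\ge4$ and $\alpha\ge\lceil n/2\rceil+1$, and it is at least $6/5-o(1)$ at $\alpha=\lceil n/2\rceil+1$.
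\end{corollary}
\begin{proof}
A rational connected profile has social cost $2n(n-1)+(\alpha-2)m+\sum_vx_v$. For $\alpha\ge2$ a star is thus optimal, with cost $(n-1)(\alpha+2n-2)$. The double star costs $2\lfloor (n-2)/2\rfloor\lceil (n-2)/2\rceil$ more. Apply Theorems~\ref{char} and~\ref{double}.
\end{proof}

\section{Convergence of Coalitional Dynamics to a Star}\label{sec:dyn}
Throughout, $2\le\alpha<n/2$. Call a rational profile \emph{trapped} if no star is reachable from it. From a disconnected profile the players can move to a star at once, and in a connected profile duplicate edges can be dropped one by one. So we must show that large games have no trapped profiles. All deviations below preserve rationality. The profitable ones therefore lead from trapped profiles to trapped profiles.

The proof proceeds as follows.
\begin{itemize}
\item For $\alpha=o(n)$ we show that an extremal trapped profile has $O(n)$ edges. The main tool is that a player who receives $k$ new edges can afford about $k/\alpha$ edges to players outside the coalition.
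\item The same tool yields a vertex adjacent to all but $O(\alpha)$ others, and it disposes of bounded $\alpha$.
\item For $\alpha\to\infty$ we reach a profile in which some vertex $r$ has $\Omega(\alpha)$ leaves and $t(r)\le\alpha+o(\alpha)$.
\item We reduce this profile to one with two hubs, which we analyze exactly.
\end{itemize}

\subsection{Trapped Profiles}

\begin{lemma}\label{escape}
In a trapped profile, \textup{(i)} $G$ is not a tree, \textup{(ii)} no vertex is adjacent to more than $a$ leaves, and \textup{(iii)} $t(y)>\alpha/3$ for all $y$.
\end{lemma}
\begin{proof}
If $y$ is adjacent to all other vertices, then the edges not incident to $y$ can be dropped one by one, each at a loss of $1<\alpha$ in distance. This gives a star.

Now let all non-neighbors of a vertex $y$ buy an edge to $y$. If $G$ is a tree, choose $y$ so that all components of $G-y$ have at most $n/2$ vertices. Each buyer then gets closer to at least $n/2>\alpha$ vertices (this is the argument of \cite[Proposition~7]{jdk}). If $y$ has more than $a$ leaves, each buyer gets closer to them and to $y$. This proves (i) and (ii).

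Suppose $t(y)\le\alpha/3<a$. Choose such a trapped profile with $m$ minimal, and fix a $\{y\}$-forest. A neighbor of $y$ owns no spare edge and a non-neighbor owns at most one, since otherwise connecting to $y$ is profitable and decreases $m$. So at most $2q(y)$ edges are not incident to $y$, and each has at most one end in $N(y)$. Hence $y$ has at least $n-1-3q(y)\ge n-1-\alpha>a$ leaves, contradicting (ii).
\end{proof}

\begin{lemma}\label{peel}
Suppose that no nonempty set of non-neighbors of $r$ profits from each buying an edge to $r$. Then $\sum_vx_v\le2aq(r)$, and every vertex is within distance two of all but at most $a$ neighbors of $r$.
\end{lemma}
\begin{proof}
If a set $K$ makes this purchase, then $v\in K$ saves at least $1+\sum_{w\in K\cup N[r]}(d(v,w)-2)^+$ in distance. So for some $v\in K$ this sum is at most $a$. Singletons $K$ give the second claim. For the first, start with $K=V\setminus N[r]$ and repeatedly remove such a vertex. Every pair at distance more than two is counted when its first member is removed.
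\end{proof}

From now on we suppose that Theorem~\ref{main} is false. Then there is a sequence of games with $n\to\infty$, each having a trapped profile. All asymptotic notation refers to this sequence, and \emph{we pass to subsequences freely}. In particular, either $\alpha=o(n)$ or $\alpha=\Theta(n)$, and either $\alpha$ is bounded or $\alpha\to\infty$.

\subsection{Reducing the Number of Edges}\label{sec:sparse}
In this subsection and the next, $\alpha=o(n)$. Choose a trapped profile and a vertex $r$ with $f_r$ maximal and, subject to this, $m$ minimal. Then:
\begin{quote}
$(\star)$ No profitable deviation that keeps all edges with head $r$ increases $f_r$ or decreases $m$.
\end{quote}
In particular Lemma~\ref{peel} applies. Also, for every $Y\ni r$, every $Y$-forest and every $v$,
\begin{equation}\label{budget}
\beta_v\le|Y|+t(Y)/a ,
\end{equation}
since otherwise $v$ contradicts $(\star)$ by connecting to $Y$.

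\begin{proposition}\label{sparse}
We have $m=O(n)$.
\end{proposition}

Suppose instead that $\omega=\sqrt{m/n}\to\infty$. Call $v$ \emph{central} if $x_v\le a\omega$. By Lemma~\ref{peel}, all but $o(n)$ vertices are central. Let $z$ be a central vertex of least degree $\delta$, so that $m\ge(1/2-o(1))\delta n$. Let $Y_0=N[z]\cup\{r\}$, and fix a $Y_0$-forest and its orientation. We have $t(Y_0)\le x_z\le a\omega$. From \eqref{budget} and $m-n\le\sum_v\beta_v\le m$ we get
\[
m=\Theta(\delta n),\qquad \omega=\Theta(\sqrt\delta),\qquad \beta_v\le(1+o(1))\delta\ \text{ for all }v .
\]
The average of $\beta_v$ is at least $(1/2-o(1))\delta$, so at least $(1/3-o(1))n$ vertices have $\beta_v\ge\delta/4$. Hence there is a set $W\not\ni r$ of at least $n/4$ vertices, each with $b_v\ge\delta/4$ and degree $O(\delta)$.

Summing \eqref{budget} for $Y=\{z,r\}$ gives $\delta=O(n/\alpha)$. Moreover $\delta=o(n)$. Indeed, if $\delta=\Omega(n)$, then $O(\log n)$ random vertices dominate all central vertices with positive probability. Adding $z$ and $r$ gives a set $Y$ with $t(Y)\le o(n)+x_z$, and then \eqref{budget} yields $m=o(n^2)$, a contradiction.

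Put $\varphi_v=b_v+x_v/a$. We need two lemmas. The first describes a coalition $K$ that replaces its edges by edges to a set $Z$ of hubs, who in return provide access to the other players.

\begin{lemma}\label{rebuild}
Fix $\varepsilon>0$. There is no partition of $V$ into sets $K$, $Z$, $L_0$ and $L_y$ $(y\in Z)$, with $r\notin K$, $|K|=\Omega(n)$ and $Z\ne\emptyset$, such that:
\begin{itemize}
\item[(a)] Each $y\in Z$ is adjacent to all of $L_y$, or can become so by buying fewer than $|K\setminus N(y)|/a$ additional edges and redirecting some of her edges with heads outside $Z\cup\{r\}$.
\item[(b)] Each $u\in K$ has $\varphi_u\ge|Z|+|L_0|/a+\varepsilon\delta$ and at most $\varepsilon\delta a/2$ neighbors in $K\cup Z$.
\end{itemize}
\end{lemma}
\begin{proof}
The players of $Z$ make the changes in (a), where needed. Each $u\in K$ drops all her edges except a possible edge to $r$, and buys the edges she needs to be adjacent to all of $Z$. Every vertex outside $K\cup Z$ that is left without a neighbor in $K$ receives an edge from a member of $K$, with each member buying $O(1)$ of these.

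Now $x_y=0$ for $y\in Z$, and $f_y$ has grown by at least $|K\setminus N(y)|$. So every $y\in Z$ who changed profits. A player $u\in K$ has $L_0$ within distance three and all other vertices within distance two. She owns at most $|Z|+O(1)$ edges, and $f_u$ has fallen by at most $\varepsilon\delta a/2$. She profits by (b), as $\delta\to\infty$.

By (b) and Lemma~\ref{peel}, the members of $K$ previously owned at least $|K|(|Z|+\varepsilon\delta)-2n$ edges. The players of $Z$ add at most $n$ edges. So $m$ decreases, contradicting $(\star)$.
\end{proof}

\begin{lemma}\label{light}
Let $S\subseteq V$ and $0<\eta<1$. Call $y\neq r$ \emph{light} if $|N[y]\setminus N[S]|\le(1-\eta)a$. Every $v\notin S\cup\{z\}$ owns at most $(|S|+2+\omega)/\eta$ edges to light vertices other than her children.
\end{lemma}
\begin{proof}
Let $v$ drop her $j$ edges of this kind and become adjacent to all of $(S\cup\{z,r\})\setminus\{v\}$. Every $w$ is then within distance $2+d(w,Y_0)$ of $v$, and at most $x_v+j(1-\eta)a$ vertices are at distance more than two. So $x_v$ grows by at most $j(1-\eta)a+t(Y_0)$, and $e_v$ grows by at most $a(|S|+2+\omega-\eta j)$. If $j$ exceeds the stated bound, then $e_v$ and $m$ both decrease, contradicting $(\star)$.
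\end{proof}

\begin{proof}[Proof of Proposition~\ref{sparse}]
\emph{Step 1: $\delta=O(\alpha)$.}
Suppose $\alpha=o(\delta)$. Sample the vertices of $W$ independently with a small constant probability, and discard those with more than $\delta/20$ sampled neighbors. By Markov's inequality, some outcome leaves $\Omega(n)$ vertices. Put $O(\alpha)$ of them in $Z$ and the rest in $K$. Each $y\in Z$ may buy $\Omega(n/\alpha)$ edges, so a suitable size of $Z$ allows $L_0=\emptyset$. This contradicts Lemma~\ref{rebuild} with $\varepsilon=1/5$.

Thus $\delta=O(\alpha)$. It follows that $\alpha\to\infty$ and $\delta=O(\sqrt n)$. For fixed $\varepsilon$, only $O(n/\alpha)$ vertices have degree above $\varepsilon\delta a/2$, and none of them is in $W$. We always leave these vertices and $r$ out of $K$.

\medskip\noindent\emph{Step 2: $\alpha=\Theta(\sqrt n)$.}
Let $M=\delta(\alpha+n/\alpha)$. In Lemma~\ref{rebuild}, any $o(M)$ vertices can be accommodated while increasing $|Z|+|L_0|/a$ by only $o(\delta)$. If $\alpha\ge\sqrt n$, we put them in $L_0$. Otherwise we add to $Z$ some $o(\delta)$ vertices of $W$, each of which may buy $\Omega(n/\alpha)$ edges. This has two consequences.
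\begin{itemize}
\item For each fixed $\varepsilon\le1/10$, the set $R_\varepsilon=\{v:\varphi_v<\varepsilon\delta\}$ has size $\Omega(M)$. Otherwise we accommodate it along with the vertices excluded in Step~1, let $K$ consist of all other vertices outside $Z$, and apply the lemma with $\varepsilon/2$.
\item Uniformly over all $S,X\subseteq V$ with $|S|+|X|/a\le\delta/8$, the set $V\setminus(N[S]\cup X)$ has size $\Omega(M)$. Otherwise we accommodate it, put $S$ in $Z$, take $K=W\setminus Z$, put what remains of $X$ in $L_0$, and apply the lemma with $\varepsilon=1/10$.
\end{itemize}
For $v\in R_{1/10}$, let $S$ be the set of its out-neighbors and $X$ the set of vertices at distance more than two from $v$. The set $V\setminus(N[S]\cup X)$ is dominated by the in-neighbors of $v$. Hence
\begin{equation}\label{many}
|R_{1/10}|=\Omega(M),\qquad\text{and}\qquad p(v)=\Omega(M)\ \text{ uniformly for }v\in R_{1/10}.
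\end{equation}
By \eqref{walks}, $\sum_vp(v)=O(\delta^2n)$. So $M=O(\delta\sqrt n)$, which means $\alpha=\Theta(\sqrt n)$ and $M=\Theta(\delta\sqrt n)$.

\medskip\noindent\emph{Step 3: $\delta=\Theta(\sqrt n)$.}
Suppose $\delta=o(\sqrt n)$, and fix a small $\varepsilon$. Some $v\in R_\varepsilon$ has $p(v)=O_\varepsilon(\delta\sqrt n)$. Its set $S$ of out-neighbors satisfies $|S|\le\varepsilon\delta+1$ and $|V\setminus N[S]|\le2p(v)+x_v=O_\varepsilon(\delta\sqrt n)$.

Apply Lemma~\ref{light} with $\eta=1/2$. A non-light vertex other than $r$ has at least $a/2-O(\delta)$ in-neighbors outside $N[S]$. So there are only $O_\varepsilon(\delta^2)=o(M)$ non-light vertices. Each vertex outside $S\cup\{z\}$ has at most $3\varepsilon\delta$ light out-neighbors, and therefore
\[
\sum_{y\text{ light}}p(y)\le3\varepsilon\delta\cdot2m+(|S|+1)\cdot2\delta n=O(\varepsilon\delta^2n).
\]
By \eqref{many}, the same sum is $\Omega(\delta^2n)$. Neither constant depends on $\varepsilon$, a contradiction.

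\medskip\noindent\emph{Step 4: the remaining case.}
Now $a$ and $\delta$ are both $\Theta(\sqrt n)$. Let $\Lambda=\max\{a,\delta\}$, and let $\sum_{y\in N(z)}\deg(y)=(\mu+o(1))\delta n$ with $\mu\in[0,1]$ constant. Sort the vertices by increasing $\varphi_v$. For fixed $\rho\in(0,1)$, let $\varphi(\rho)$ be the value at position $\lceil\rho n\rceil$.

In Lemma~\ref{rebuild}, let $K$ consist of the later vertices, apart from $Z$ and the $O(\sqrt n)$ vertices excluded in Step~1. As $\varepsilon$ is arbitrary and $a\delta=\Theta(n)$, we get $\varphi(\rho)\le|Z|+o(\delta)$ whenever a set $Z$ of size $O(\delta)$ can cover, as in (a), all but $o(n)$ of the first $\rho n$ vertices. We make two choices of $Z$.

First let $\rho<1-\mu$. All but $o(n)$ of the first $\rho n$ vertices are at distance two from $z$. Assign each of these to one of its neighbors in $N(z)$. Define the \emph{score} of $y\in N(z)$ as the number of vertices assigned to $y$ plus $((1-\rho)n-\deg(y))/a$. Using her present neighbors and new edges, $y$ can cover at least her score minus $o(\sqrt n)$ vertices. The scores sum to $(\rho+(1-\mu-\rho)\delta/a+o(1))n$. Taking for $Z$ enough vertices of highest score gives
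\begin{equation}\label{first}
\varphi(\rho)\le\frac{\rho}{\rho/\delta+(1-\mu-\rho)/a}+o(\delta)\le\frac{\rho\Lambda}{1-\mu}+o(\delta).
\end{equation}

Second, take $Z\subseteq W$ with $|Z|\le\delta/8$. Each member may redirect $\delta/8$ edges and buy $(1-\rho-o(1))n/a$ more. For small $\rho$ it thus suffices to take $|Z|=\lceil\rho a/(1-\rho+a\delta/(8n))\rceil$. So there are constants $\gamma,\rho_0>0$ with
\begin{equation}\label{second}
\varphi(\rho)\le(1-\gamma)\rho a+o(\delta)\qquad\text{for each fixed }\rho\le\rho_0 .
\end{equation}

Next, for fixed $\rho<1-\mu$, all but $o(n)$ of the first $\rho n$ vertices have degree at least $\Lambda-o(\delta)$. Indeed, the central ones have degree at least $\delta$, so they have $f_v=\Omega(\delta)$ by the first bound in \eqref{first}. By Lemma~\ref{light} with $S=\emptyset$ and any fixed $\eta$, only $o(\delta n)$ edges have a light head. So only $o(n)$ of these vertices have degree at most $(1-\eta)a-1$.

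Finally put $g_v=\deg(v)-2\beta_v$. Since $\sum_{v\notin N(z)}\beta_v=m-o(\delta n)$,
\begin{equation}\label{balance}
\sum_{v\notin N(z)}g_v=-\mu\delta n+o(\delta n).
\end{equation}
Every vertex has $g_v\ge-O(\delta)$, so $o(n)$ exceptions are harmless in lower bounds. Central vertices have $g_v\ge-\delta-o(\delta)$. If $\mu=1$, then \eqref{second} gives $\Omega(n)$ vertices with $g_v\ge0$, contradicting \eqref{balance}.

Let $\mu<1$. The last $\mu n$ vertices contribute at least $-\mu\delta n-o(\delta n)$. For fixed $\rho<1-\mu$, all but $o(n)$ of the first $\rho n$ vertices have $g_v\ge\Lambda-2\varphi(\rho)-o(\delta)$. We use this on a sufficiently fine fixed grid of values $\rho$. The bound \eqref{first} alone leads to the integral $\int_0^{1-\mu}(\Lambda-2\rho\Lambda/(1-\mu))\,d\rho=0$, and \eqref{second} improves the integrand by at least $2\gamma\rho a$ for small $\rho$. So the first $(1-\mu)n$ vertices contribute a positive amount $\Omega(\delta n)$. This again contradicts \eqref{balance}.
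\end{proof}

\subsection{Creating a New Center}
We keep the profile and the vertex $r$ of Section~\ref{sec:sparse}.

\begin{lemma}\label{universal}
We have $f_r\ge n-O(\alpha)$.
\end{lemma}
\begin{proof}
We first show that every vertex $y$ satisfies
\begin{equation}\label{own}
f_r\ge f_y\ge n-2-a-3q(y).
\end{equation}
Fix a $\{y\}$-forest. Among the heads of the edges owned by $y$, at most $q(y)$ have children, at most $a$ are leaves, and at most one is $r$. None of the remaining heads has a neighbor in $N(y)$, since $y$ could then drop that edge at a loss of $1$. No two of them share a neighbor $w\notin N[y]$, since $y$ could replace both edges by an edge to $w$ at a net loss of at most $1$. So at most $q(y)$ heads remain. Thus $b_y\le a+1+2q(y)$, which gives \eqref{own}.

By Proposition~\ref{sparse} and Lemma~\ref{peel}, some vertex $z$ has bounded degree and $x_z=O(\alpha)$. By \eqref{budget}, an $(N[z]\cup\{r\})$-forest has $\beta_v=O(1)$ for all $v$. So Lemma~\ref{shadow} applies with $k=O(1)$.

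Suppose $f_r=o(n)$. By Lemma~\ref{peel}, almost all pairs are within distance two, so $\sum_y\deg(y)^2\ge(1-o(1))n^2$. Let $k_y$ be the number of children of $y$ in the last forest. Then $\deg(y)\le f_y+k_y+O(1)$ and $\sum_yf_y^2\le f_rm=o(n^2)$, so $\sum_yk_y^2\ge(1-o(1))n^2$. As $\sum_yk_y\le n$, some $y$ has $q(y)=o(n)$, contradicting \eqref{own}. Hence $f_r=\Omega(n)$.

Apply Lemma~\ref{shadow} with $\theta$ a small constant multiple of $n$. All but $O(1)$ shadows have size at most $\deg(r)/2$. By Lemma~\ref{peel}, a vertex with such a shadow has a neighbor of degree above $\theta$. So $G$ has a dominating set $Y\ni r$ of bounded size.

Let $q_0=\min_yq(y)$. By \eqref{own} it suffices to show $q_0=O(\alpha)$, so suppose $q_0/\alpha\to\infty$. Lemma~\ref{shadow} gives a set $H\supseteq Y$ of size $O(n/q_0)$ with $\sigma_H(v)\le q_0/2$ for all but $O(n/q_0)$ vertices. Consider the edges owned by a vertex of $H$ whose head lies outside $H$ and has a second neighbor in $H$. A vertex of $H\setminus Y$ owns at most $|Y|$ edges in all, by \eqref{budget}. A vertex $y\in Y$ owns at most $|H|$ such edges, by \eqref{budget} for an $H$-forest in which none of these heads is a child of $y$. So there are $O(|H|)$ such edges. Consequently all but $o(n/\alpha)$ vertices $v$ lie outside $H$ and are of one of two kinds:
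\begin{itemize}
\item $v$ owns at least two edges to $H$;
\item $v$ has exactly one neighbor in $H$, and $x_v\ge q_0/2>a$.
\end{itemize}
Choose $h\notin H$ of bounded degree. Among the vertices outside $N[h]$, those of the first kind replace two edges to $H$ by an edge to $h$, and those of the second kind add an edge to $h$. Player $h$ buys edges to her $o(n/\alpha)$ remaining non-neighbors. Now all $x_v$ vanish, no deviating player has a smaller $f_v$, and $f_h$ has grown by $n-o(n)$. So the deviation is profitable. It gives $t(h)=0$, contradicting Lemma~\ref{escape}.
\end{proof}

Let $Q=V\setminus N[r]$. Then $1\le|Q|=O(\alpha)$ and $b_r=O(\alpha)$. By Lemma~\ref{peel}, all vertices are within distance three of $r$, so $t(r)=O(\alpha)$. By \eqref{budget}, an $\{r\}$-forest has $\beta_v=O(1)$ for all $v$.

\begin{lemma}\label{bounded}
The price $\alpha$ is not bounded.
\end{lemma}
\begin{proof}
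Suppose it is. Then $Q$ has bounded size and every player owns $O(1)$ edges. Let $U$ consist of the vertices $v$ that own an edge to $r$, have $x_v=0$, and are not the head of an edge owned by a vertex of $Q$. By Lemmas~\ref{peel} and~\ref{universal}, $|V\setminus U|=O(1)$. Let $X\subseteq U$ consist of those that own an edge to $Q$.

No vertex of $U$ owns an edge to $U\setminus X$, since she could drop it at a loss of $1$. Every vertex of $U$ has a neighbor besides $r$, because $Q\neq\emptyset$. Hence all but $O(1)$ of them own a second edge. Choose $h$ of bounded degree, and let $U'$ consist of the vertices of $U\setminus N[h]$ that own a second edge. Mark one such edge for each $v\in U'$, with head in $Q$ if $v\in X$.

Let $k_v$ count the marked edges with head $v$. Put $g=\lceil a\rceil$, $T=\{v\in U':k_v=g\}$ and $S=\{v\in U':k_v>g\}$. These sets lie in $X$, while the marked edges into them are owned outside $X$. So $(g+1)|T|+(g+2)|S|\le n$, and hence $|S|+|T|/2\le n/(\alpha+1)$. Greedily split $T$ into non-adjacent pairs. What is left is a clique, so it has bounded size.

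Each player of $U'$, except those in $S$ and the unpaired ones in $T$, drops her edge to $r$ and her marked edge, and buys one new edge. In a pair $(v,v')$, player $v$ buys it to $v'$. All others buy it to $h$. Player $h$ buys edges to her $j\le n/(\alpha+1)+O(1)$ remaining non-neighbors. Both members of a pair receive a new edge, so the cost of each deviating player other than $h$ changes by at most $-a+g-1<0$. The cost of $h$ changes by at most $aj-(n-j)+O(1)<0$. Afterwards $t(h)=0$, contradicting Lemma~\ref{escape}.
\end{proof}

\subsection{A Vertex with Many Leaves}
From now on $\alpha\to\infty$, and $\alpha=\Theta(n)$ is allowed again.

\begin{lemma}\label{hubs}
There are a trapped profile of bounded diameter with $m=O(n)$, and a nonempty set $H$ of size $O(\alpha^{1/3})$, such that $H$ dominates all but $O(\alpha)$ vertices and $\sigma_H(v)=O(\alpha^{2/3})$ for all but $O(\alpha^{1/3})$ vertices.
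\end{lemma}
\begin{proof}
Let $\alpha=o(n)$. Take the profile above, with an $\{r\}$-forest and its orientation. Let $H_1$ consist of $r$ and all $y$ with $|N[y]\cap Q|\ge a/8$. Out-degrees are bounded and $|Q|=O(\alpha)$, so $|H_1|=O(1)$.

Suppose $u\in N(r)$ has $x_u<a/8$ and owns a spare edge to $v\notin H_1$. After dropping it she has $N[r]$ within distance two and $Q$ within distance four. She loses at most $1+3|N[v]\cap Q|+x_u<\alpha$, contradicting $(\star)$. By Lemma~\ref{peel}, only $O(\alpha)$ vertices have $x_u\ge a/8$. So $G-H_1$ has $O(\alpha)$ edges. Apply Lemma~\ref{shadow} to it with $\theta=\alpha^{2/3}$, and add $H_1$ to the resulting set.

Let $\alpha=\Theta(n)$. Choose a trapped profile and a vertex $r$ with $(t(r),m)$ lexicographically minimal. Lemma~\ref{peel} applies, so $t(r)\le n+\min_vx_v=O(n)$. The distance cost of any $v$ is $n-1+t(v)\ge n-1+t(r)$. After she connects to $r$ it is at most $2n-2+t(r)$. By minimality, she therefore owns at most $1+n/\alpha=O(1)$ spare edges, and $t(v)=O(n)$. All distance sums are thus $O(n)$, which bounds the diameter by the triangle inequality. Apply Lemma~\ref{shadow} with $\theta=\alpha^{2/3}$, and add $r$.
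\end{proof}

\begin{lemma}\label{leaves}
In some trapped profile, a vertex $y$ is adjacent to $\Omega(\alpha)$ leaves and has $t(y)\le\alpha+o(\alpha)$.
\end{lemma}
\begin{proof}
Start from Lemma~\ref{hubs}. Let $H_0$ be the set of vertices of degree at least $n/3$, so $|H_0|=O(1)$. Add $H_0$ to $H$, and then add shortest paths from one vertex of $H$ to the others. Now $G[H]$ has bounded diameter, and still $|H|=O(\alpha^{1/3})$. With $H$ and $H_0$ fixed, perform the following moves as long as one of them is profitable.
\begin{itemize}
\item[(M1)] A player $u\notin H$ chooses $y\in H_0$, buys an edge to $y$ unless they are adjacent, and drops any set of her edges to $N(y)\setminus H$.
\item[(M2)] A player $y\in H$ buys edges to all of $H\setminus N[y]$, and drops all her edges to vertices outside $H$ that have another neighbor in $H$.
\end{itemize}
Only edges with head in $H$ are bought and only other edges are dropped, so the process ends. No distance to $H$ increases and $G[H]$ loses no edge, so the diameter stays bounded. Lemma~\ref{escape}(iii) then gives $q(y)=\Omega(\alpha)$ for all $y$. Shadows of vertices outside $H$, and degrees of vertices outside $H_0$, grow by at most $|H|$ in total.

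Consider the final profile. If (M2) drops $j$ edges, it saves at least $\alpha(j-|H|)$. Distances grow by at most one, and only to the $j$ heads and to undominated vertices. Since the move is not profitable, $j=O(|H|)$. Call $v\notin H$ \emph{ordinary} if it satisfies the bound $\sigma_H(v)=O(\alpha^{2/3})$ and, in case it has two or more neighbors in $H$, owns all its edges to $H$. All but $O(\alpha^{2/3})$ vertices are ordinary. An ordinary $v$ has $f_v=o(\alpha)$, and:
\begin{itemize}
\item If $v$ has at least two neighbors in $H$, then $e_v\ge2a-o(\alpha)$.
\item If $v$ has no neighbor in $H$, then $e_v\ge n-o(\alpha)\ge2a-o(\alpha)$.
\item If $y$ is its only neighbor in $H$, then $e_v\ge ab_v+q(y)-o(\alpha)$. This is at least $a+\Omega(\alpha)$ if $b_v\ge1$, and also if $y\notin H_0$, since then $q(y)\ge2n/3-o(\alpha)$.
\end{itemize}
For $y\in H_0$, let $N_y$ be the set of ordinary vertices that own no edge and whose only neighbor in $H$ is $y$. We may assume that $|N_y|/\alpha$, $q(y)/\alpha$ and $t(y)/\alpha$ converge in $[0,\infty]$. Call $y$ \emph{critical} if $|N_y|=\Omega(\alpha)$ and $q(y)\le\alpha+o(\alpha)$.

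\medskip\noindent\emph{Claim: if $y$ is critical, then all but $o(\alpha)$ vertices of $N_y$ are leaves.}

Call $w$ \emph{deep} if $d(w,y)\ge4$. There are $O(\alpha)$ deep vertices. A deep $w\notin H$ does not profit from buying an edge to $y$, so
\[
\deg(y)+|\{u: d(u,y)\le2,\ d(u,w)\ge4\}|\le\alpha .
\]
Since $n>2\alpha$, we have $\deg(y)\ge\alpha-o(\alpha)$, and the displayed set has size $o(\alpha)$. By double counting, all but $o(\alpha)$ vertices $u$ within distance two of $y$ are ordinary and have only $o(\alpha)$ deep vertices at distance four or more. Call these vertices \emph{regular}.

Suppose a regular $u$ owns an edge to $v\in N_y$. Let her drop it by (M1), so that she ends adjacent to $y$. Her distances grow by at most one. If the distance to $w$ grows, then $d(u,w)=1+d(v,w)$ and $d(v,w)<d(y,w)$. So either $w$ is $v$ or lies in the shadow of $v$, or $w$ is deep and $d(u,w)\ge4$. Her loss is thus $o(\alpha)$. If she was already adjacent to $y$, she saves $\alpha$. Otherwise she gets closer to the $\Omega(\alpha)$ vertices of $N_y$ outside her shadow. In both cases the move is profitable, which is impossible.

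Any other $u\notin H$ owns $O(1)$ edges to $N_y$, since dropping $j$ of them by (M1) saves at least $\alpha(j-1)$ and loses at most $j+q(y)$. There are $o(\alpha)$ such owners, and the claim follows.

\medskip
If some critical $y$ has $t(y)\le\alpha+o(\alpha)$, we are done. Suppose none has. A leaf in $N_y$ has $e_v=t(y)-1$. So there is a constant $\eta>0$ such that all but $o(\alpha)$ vertices have $e_v\ge(1+\eta)a$. Let $F$ consist of $H$, the exceptional vertices, and a shortest path from each of them to $H$. Then $|F|=o(\alpha)$ and $G[F]$ has bounded diameter.

Fix $h\in H$. Every $v\notin F$ switches to the strategy $\{h\}$, or to $\emptyset$ if $h$ owns an edge to $v$. This leaves $G[F]$ intact, so $t(h)=o(\alpha)$ afterwards. Each deviating player then has $e_v\le a+o(\alpha)$, so she profits. This contradicts Lemma~\ref{escape}(iii).
\end{proof}

\subsection{Profiles with Two Hubs}
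We now write $r$ for the vertex given by Lemma~\ref{leaves}, and $\lambda=\Omega(\alpha)$ for its number of leaves.

\begin{lemma}\label{pair}
In some trapped profile, $r$ has at least $\lambda$ leaves and there is a vertex $y\neq r$ with $d(r,y)\le2$ and $t(\{r,y\})=o(\alpha)$.
\end{lemma}
\begin{proof}
Among the trapped profiles in which $r$ has at least $\lambda$ leaves, minimize $(t(r),m)$ lexicographically. Then $t(r)\le\alpha+o(\alpha)$. Fix an $\{r\}$-forest, and let $P=N(r)$ and $Q=V\setminus N[r]$. As $n>2\alpha$, we have $|P|\ge\alpha-o(\alpha)$. The deviations below preserve the leaves of $r$ and decrease $(t(r),m)$, so none is profitable.

Suppose $u\in P$ owns a spare edge to some $y$. Dropping it does not change distances from $r$, so
\[
\alpha\le\sum_w(d(r,w)-d(y,w))^+=t(r)-t(\{r,y\})+1 .
\]
Then $y$ is as required. So assume that no vertex of $P$ owns a spare edge. In particular, $P$ is independent.

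Every $v\in Q$ has $x_v\ge\lambda$. She therefore owns at most one spare edge, as otherwise she profits from connecting to $r$. It follows that she has at most two neighbors in $P$, and that only $O(\alpha)$ edges are not incident to $r$.

Let $K$ consist of the vertices of $Q$ that own a spare edge and have degree at most $\sqrt\alpha$. Each has $x_v\ge|P|-O(\sqrt\alpha)\ge\alpha-o(\alpha)$. If all of $K$ connect to $r$, then $b_v$ is unchanged, $f_v$ falls by at most $\sqrt\alpha$, and $x_v$ becomes at most $t(r)-|K|$. So $|K|=o(\alpha)$, and there are $o(\alpha)$ spare edges in total.

Each component of $G[Q]$ therefore contains $o(\alpha)$ vertices at distance two from $r$, and has $o(\alpha)$ neighbors in $P$. A vertex at distance three or more from $r$ would be at distance at least four from the rest of $P$. An edge to $r$ would save her $2|P|-o(\alpha)>\alpha$. So there is no such vertex. Hence $|Q|=t(r)>\alpha/3$, and all but $o(\alpha)$ vertices of $Q$ are leaves.

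Take one of these leaves, and let $y\in P$ be its neighbor. An edge to $r$ brings it closer to $N[r]\setminus\{y\}$ and to all leaves in $Q$ that are not adjacent to $y$. So there are at most $\alpha-|P|\le o(\alpha)$ such leaves, and $t(\{r,y\})=o(\alpha)$.
\end{proof}

A \emph{two-hub profile} is a rational profile with vertices $r,y$ at distance $D\in\{1,2\}$ and $\tau=t(\{r,y\})=o(\alpha)$, whose graph has the following form. There are a set $A$ of leaves at $r$, a set $B$ of leaves at $y$, and a set $C$ of common neighbors of $r$ and $y$. The set $J$ of remaining vertices forms trees hanging from vertices of $C$. There are no further edges, apart from $ry$ if $D=1$.

\begin{lemma}\label{reduce}
Some two-hub profile is trapped.
\end{lemma}
\begin{proof}
Let $Y=\{r,y\}$, and call an edge \emph{inner} if it has no end in $Y$. Among the trapped profiles in which $r$ has at least $\lambda$ leaves and $D=d(r,y)\le2$, minimize $\tau=t(Y)$ and then the number of inner edges. By Lemma~\ref{pair}, $\tau=o(\alpha)$.

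Split $V\setminus Y$ into the sets $A,B,C,J$ of vertices adjacent to $r$ only, to $y$ only, to both, and to neither. Then $|J|\le\tau$ and
\begin{equation}\label{tr}
\alpha/3<t(r)\le1+D|B|+3\tau ,
\end{equation}
so $|B|=\Omega(\alpha)$. Fix a $Y$-forest. By minimality, no $v\notin Y$ who owns a spare edge profits from connecting to $Y$, although this gives $x_v\le\tau$. Therefore:
\begin{itemize}
\item Vertices of $C$ own no spare edge. Nor do vertices of $B$, since they have $x_v\ge\lambda$.
\item A vertex of $J$ owns at most two spare edges.
\item A vertex $v\in A$ owns at most one spare edge, and only if $x_v\le\tau$.
\end{itemize}
Suppose $v\in A$ owns a spare edge $vw$. At most $3|J|$ vertices of $B$ are adjacent to $J$. Any other vertex of $B$ within distance two of $v$ is $w$, or is the head of the spare edge of $w$ with $w\in A$. So $x_v\ge|B|-o(\alpha)>\tau$, a contradiction. Thus every inner edge meets $J$, there are $o(\alpha)$ inner edges, and all but $o(\alpha)$ vertices of $A\cup B$ are leaves.

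If all leaves in $A$ buy an edge to $y$, each saves at least $D|B|-o(\alpha)$, and $t(y)$ becomes $o(\alpha)$. By Lemma~\ref{escape}(iii) this is not profitable, so $D|B|\le\alpha+o(\alpha)$.

A vertex $v\in J$ has only $o(\alpha)$ vertices within distance two, so $x_v\ge2\alpha-o(\alpha)$. If she owned spare edges, she could replace them by one edge to $r$. The upper bound in \eqref{tr} would persist and give $x_v\le\alpha+o(\alpha)$, contradicting minimality. So the inner edges form trees hanging from $A\cup B\cup C$.

If such a tree hangs from a vertex of $A$, then a child of that vertex gets closer to $n-o(\alpha)>\alpha$ vertices by buying an edge to $r$. This decreases $\tau$, which is impossible. The same holds for $B$ and $y$. So all the trees hang from $C$.
\end{proof}

\begin{lemma}\label{final}
No two-hub profile is trapped.
\end{lemma}
\begin{proof}
Consider a trapped two-hub profile. We have $t(r)=D-1+D|B|+\tau$. Suppose $t(r)>a$, and let all of $A\cup J$ buy an edge to $y$. Then $x_v$ falls from $t(r)$ to $0$ for $v\in A$, and from at least $n-o(\alpha)$ to at most $1$ for $v\in J$. This is profitable and gives $t(y)\le1$, contradicting Lemma~\ref{escape}(iii). By symmetry, every trapped two-hub profile satisfies
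\begin{equation}\label{both}
t(r)\le a\qquad\text{and}\qquad t(y)\le a .
\end{equation}

Thus $D(|B|+1)=t(r)+1-\tau\le\alpha$. Suppose the inequality is strict. Delete the edges between $y$ and $C$ one by one, keeping the last one if $D=2$. An owner in $C$ loses $D(|B|+1)<\alpha$, and if $y$ is the owner she loses at most $D(1+\tau)<\alpha$. So we reach a tree, contradicting Lemma~\ref{escape}(i). Hence $\tau=0$ and $t(r)=a$, and likewise $t(y)=a$.

As $G$ is not a tree, $|C|\ge D$. If $r$ or $y$ owned an edge to $C$, she could drop it at a loss of at most $2$. The result would be a two-hub profile violating \eqref{both}. So each vertex of $C$ owns both its edges and has $e_v=2a$.

If $D=2$, then $|A|+|B|=a-1$. Fix $h\in C$, and let all other players of $C$ switch to the strategy $\{h\}$. Each obtains $e_v=2a-1$, and the result is a tree, a contradiction.

So $D=1$ and $|A|=|B|=a$. A leaf that owned its edge could move it to the other hub and gain $1$, again violating \eqref{both}. So the leaves own no edges. By symmetry, let $r$ own $ry$. Choose $w\in A$ and $v\in B$. Player $r$ replaces her edges to $y$ and $w$ by one edge to $v$, and at the same time $v$ buys an edge to $w$.
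\begin{itemize}
\item Player $r$ owns one edge fewer, $f_r$ is unchanged, and $x_r$ rises from $0$ to $a-1$. Her cost falls by $1$.
\item Player $v$ owns one edge more, $f_v$ rises by $1$, and $x_v$ falls from $a$ to $0$. Her cost falls by $1$.
\end{itemize}
Now $d(r,y)=2$. Each player of $A\setminus\{w\}$ saves $2a>\alpha$ by buying an edge to $y$. After they all do so, $t(y)=2$, contradicting Lemma~\ref{escape}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that games with $2\le\alpha<n/2$ and arbitrarily large $n$ have trapped profiles. By Lemma~\ref{bounded} we may assume $\alpha\to\infty$ along such a sequence. Then Lemmas~\ref{reduce} and~\ref{final} contradict each other.
\end{proof}

\section{Discussion}\label{sec:dis}
For $n\ge n_0$ and $2\le\alpha<n/2$, consider any Markov chain on profiles whose moves are the profitable coalitional deviations, each with positive probability. By Theorem~\ref{main} it is almost surely absorbed in a star, and hence in a social optimum. The following questions remain open.
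\begin{itemize}
\item Is the game c-weakly acyclic for $\alpha\ge n/2$? By Theorem~\ref{double}, stars cannot be the only targets there.
\item What is the least $n_0$? How many deviations are needed to reach a star, and how large must the coalitions be?
\item Can a strong equilibrium contain a cycle when $\alpha\ge2$ and $n$ is large? By Theorem~\ref{char} and \cite{dippel}, this requires $n/2\le\alpha\le2n$.
\end{itemize}

\end{document}
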